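\documentclass[a4paper,11pt,DIV=11,abstract=on,parskip=half]{scrartcl}

\usepackage[margin=2.5cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumerate}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}_2}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\sgn}{sgn}
\numberwithin{equation}{section}

\title{Limits of Plan Averaging for Free-Support Wasserstein Barycenters}
\author{Claude}
\date{Autonomous unpublished manuscript}

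\begin{document}
\maketitle

\begin{abstract}
Many algorithms for the Wasserstein-$2$ barycenter of $N$ measures average optimal transport plans, and one round of averaging is known to give a relative error of at most $2$.
In this paper, we determine how much more elaborate averaging can gain for equally weighted inputs.
The algorithms we consider start from the input measures.
In each round, they compute any number of optimal plans between at most $k<N$ previously constructed measures, glue them along common marginals, form affine combinations with bounded coefficients, and mix the results.
For every prescribed number of rounds, we construct point clouds in $\RR^3$ on which every measure obtainable in this way has relative error at least $2-k/N-\varepsilon$, whichever optimal plans are chosen.
Conversely, a single round with some negative coefficients achieves $2-k/(210N)$.
The best guarantee for a fixed number of rounds is therefore $2-\Theta(k/N)$ in every dimension $d\geq3$.
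For nonnegative coefficients and in dimension $k\binom Nk+N$, the lower bound holds on one instance for all numbers of rounds, provided that the plans and their gluing respect the symmetries of the inputs.
For inputs with smooth densities, it holds without this proviso for all finite sequences of mixtures, fixed-point steps and exact barycenters of at most $k$ measures.
\end{abstract}

\section{Introduction}

The Wasserstein barycenter \cite{AC11} is a standard notion of mean for probability measures, with applications in imaging and statistics.
For discrete measures, it can be computed in polynomial time in every fixed dimension \cite{AB21}, but the general problem is NP-hard \cite{AB22}.
A popular way to approximate it is to couple the measures by optimal transport (OT) plans and to average the points that get matched.
This is the support update of \cite{CD14} and the fixed-point iteration of \cite{ABCM16}.
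It also underlies stochastic gradient descent \cite{BFRT22} and the gluing algorithms of \cite{vL22}.

Von Lindheim \cite{vL23} showed that one such step, based on the $N(N-1)/2$ plans between the $N$ inputs, has relative error at most $2$.
Here, as in that paper, the relative error is the cost of the output divided by the optimal cost.
Borgwardt \cite{B22} had obtained the same factor by linear programming.
More recently, Wang and Xie \cite{WX25} achieved $1+1/t$ in polynomial time for every fixed $t$, by optimizing masses over the averages of \emph{all} $t$-tuples of input atoms.
So complexity theory does not stand in the way of improving the factor $2$.

It is then natural to hope that plan averaging can be improved in a similar way.
The existing examples do not rule this out.
The instance in \cite[Prop.~4.7]{vL23} shows that the analysis of the algorithms in that paper is asymptotically sharp, but it is solved exactly by choosing the best reference measure.
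The examples in \cite[Ex.~3.1]{ABCM16} and \cite{vL22} likewise concern particular algorithms.
One could still try to
\begin{itemize}
	\item iterate, with adaptive reference measures, targets and step sizes,
	\item split atoms, extrapolate, or mix intermediate results, and
	\item replace two-marginal plans by exact plans with $k>2$ marginals.
\end{itemize}

We show that all of these together, over any fixed number of rounds, cannot guarantee a relative error below $2-k/N$ (Theorem~\ref{thm:lower}).
The examples are equally weighted point clouds in $\RR^3$ that differ from each other in a single point.
The bound holds for every measure that can be built from them by these operations, so it covers adaptive and randomized algorithms and every exact OT solver.
We also give a one-round algorithm with relative error at most $2-k/(210N)$ (Theorem~\ref{thm:upper}).
Thus, in this framework, the factor $2$ can be lowered by a constant if and only if the subproblems have $\Omega(N)$ marginals.
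Additional rounds can only affect the constant in front of $k/N$, which supports the decision in \cite{vL23} to stop after one.

The size of the point clouds in $\RR^3$ depends on the number of rounds.
A second example, in higher dimension, works for all numbers of rounds at once (Theorem~\ref{thm:forever}).
It requires nonnegative coefficients and, in the discrete case, that ties are broken symmetrically.

Some ingredients come from earlier work.
Andoni, Naor and Neiman \cite{ANN18} embedded snowflaked metrics into the Wasserstein space over $\RR^3$ using densely sampled curves with one extra point, and our first example uses their device.
The second uses uniform measures on cosets of a binary code, as Khot and Naor \cite{KN06} did to prove nonembeddability results for transportation cost.
Gluing optimal solutions of subproblems along a common center gives the \emph{upper} bound $2-k/N$ for multiple sequence alignment \cite{BLP97}, see \cite{G93} for $k=2$ and \cite{BCS94} for assignment problems.
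Those bounds rely on a triangle inequality for the cost, which fails for squared distances.
The main new step here is an invariant that all optimal plans with at most $k$ marginals preserve and that every good barycenter violates.

In Section~\ref{sec:bary}, we fix the notation.
Section~\ref{sec:algorithms} defines the class of algorithms and states the one-round algorithm.
All bounds are proved in Section~\ref{sec:analysis}, and Section~\ref{sec:conclusion} lists the questions that remain open.

\section{Wasserstein Barycenter Problem}\label{sec:bary}

All measures are compactly supported probability measures on $\RR^d$, and discrete means finitely supported.
We write $[r]\coloneqq\{1,\dots,r\}$, $|\cdot|$ for the Euclidean norm, and $\|X\|\coloneqq(\E|X|^2)^{1/2}$ and $\langle X,Y\rangle\coloneqq\E[X\cdot Y]$ for random vectors.
The Wasserstein distance $\W(\mu,\nu)$ is the minimum of $\|X-Y\|$ over $X\sim\mu$ and $Y\sim\nu$.
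A mixture is a finite convex combination of measures, and $\W^2(\cdot,\nu)$ is convex with respect to mixtures.

Given input measures $\mu^1,\dots,\mu^N$, we denote by $\hat\nu$ a minimizer of
\[
\Psi(\nu)\coloneqq\frac1N\sum_{i=1}^N\W^2(\nu,\mu^i).
\]
The subproblems below may have arbitrary weights $\alpha$ in the open probability simplex $\Delta_r$.
For $x=(x_1,\dots,x_r)\in(\RR^d)^r$ and $y\in\RR^d$, we have
\begin{equation}\label{eq:variance}
\sum_{s=1}^r\alpha_s|x_s-y|^2=c_\alpha(x)+\Big|y-\sum_{s=1}^r\alpha_sx_s\Big|^2,
\qquad
c_\alpha(x)\coloneqq\sum_{s<t}\alpha_s\alpha_t|x_s-x_t|^2,
\end{equation}
see \cite[Lem.~4.1]{vL23}.
A coupling $X=(X_1,\dots,X_r)$ of $\nu^1,\dots,\nu^r$, or its law, is called an \emph{optimal plan} if it minimizes $\E[c_\alpha(X)]$ for some $\alpha\in\Delta_r$.
For $r=2$, these are the usual OT plans.
The following standard facts are consequences of \eqref{eq:variance} and the gluing lemma, see \cite[Sec.~4]{AC11} and \cite[Sec.~2]{ABCM16}.

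\begin{theorem}\label{thm:basic}
The minimum of $\E[c_\alpha(X)]$ over all couplings equals the minimum of $\nu\mapsto\sum_s\alpha_s\W^2(\nu,\nu^s)$.
The minimizers $\bar\nu$ of the latter, called barycenters, are the laws of $\bar X=\sum_s\alpha_sX_s$ for the minimizers $X$ of the former, and $\|X_s-\bar X\|=\W(\nu^s,\bar\nu)$ for all $s$.
\end{theorem}

\section{Algorithms Based on Plan Averaging}\label{sec:algorithms}

Throughout, let $2\leq k<N$ and $\Lambda\geq1$.
We describe the general framework in Section~\ref{sec:framework} and a particular algorithm in Section~\ref{sec:star}.

\subsection{General Framework}\label{sec:framework}

\begin{definition}\label{def:hull}
A \emph{$k$-star} over a set $\mathcal F$ of measures is a finite family of random vectors $Z_0,\dots,Z_M$ with laws in $\mathcal F$, such that $[M]$ can be partitioned into groups $S$ with $\#S\leq k-1$ for which $(Z_0,(Z_s)_{s\in S})$ is an optimal plan.
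Given a $k$-star, let
\[
Y\coloneqq\sum_{s=0}^Mw_sZ_s,\qquad\text{where}\quad\sum_{s=0}^Mw_s=1,\quad\sum_{s=0}^M|w_s|\leq\Lambda.
\]
The laws of $Y$ and of $\E[Y\mid Z_0]$ are called \emph{averages} of $\mathcal F$.
Let $\HH_0$ be the set of mixtures of $\mu^1,\dots,\mu^N$, and let $\HH_{L+1}$ be the set of mixtures of averages of $\HH_L$.
\end{definition}

The set $\HH_L$ consists of everything that can be built in $L$ rounds.
There is no restriction on $M$, on the weights of the optimal plans, or on how the groups are glued along $Z_0$.
The choice $M=0$ shows that $\HH_L\subseteq\HH_{L+1}$.
For $\Lambda=1$, the coefficients are nonnegative, whereas $\Lambda>1$ allows extrapolation.

Consider first $k=2$ and $\Lambda=1$.
Then $\E[Y\mid Z_0]$ is the barycentric map of \cite{vL23}.
Hence the output of the reference algorithm of that paper lies in $\HH_1$, and so does the output of the pairwise algorithm, which is a mixture of $N$ such outputs.
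Using $Y$ instead of its conditional expectation allows atoms to split.
This gives McCann interpolation and the reference algorithm of \cite{vL22} in one round, and the greedy algorithm of \cite{vL22} in $N-1$ rounds.
If the fixed-point iteration or stochastic gradient descent is started in $\HH_0$, its $L$-th iterate lies in $\HH_L$.
For general $k$, by Theorem~\ref{thm:basic}, $\HH_{L+1}$ also contains every exact barycenter of at most $k$ measures from $\HH_L$.

\subsection{Star Algorithm}\label{sec:star}

The obvious use of $k$-marginal plans is to glue them along a reference measure and to take the mean.
This may gain nothing, because the displacements proposed by different groups can cancel.
Algorithm~\ref{alg:star} therefore also tries short steps in which some of these displacements are reversed.

Let $m\coloneqq\lceil(N-1)/(k-1)\rceil\geq2$.
We need a list $\mathcal E$ of sign vectors $\sigma\in\{\pm1\}^m$ over which all $\sigma_g$ and all $\sigma_g\sigma_h$ with $g\neq h$ have mean zero.
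Any $m$ nonconstant columns of a Sylvester--Hadamard matrix provide such a list, so that length at most $2m$ suffices.

\begin{algorithm}[htb]
	\begin{algorithmic}
		\State \textbf{Input:} discrete measures $\mu^1,\dots,\mu^N$, number of marginals $k$
		\State $t\coloneqq1/21$
		\For{$j=1,\dots,N$}
		\State Partition $[N]\setminus\{j\}$ into groups $S_1,\dots,S_m$ of size at most $k-1$
		\For{$g=1,\dots,m$}
		\State Compute an optimal plan of $\mu^j,(\mu^i)_{i\in S_g}$ with weights $1-t\,\#S_g/N$ and $t/N,\dots,t/N$
		\EndFor
		\State Glue these plans along $\mu^j$ to a coupling $(Z_1,\dots,Z_N)$
		\State $a_g\coloneqq\frac1N\sum_{i\in S_g}(Z_i-Z_j)$ for $g=1,\dots,m$
		\State Store the laws of $Z_j+\sum_ga_g$ and of $Z_j+t\sum_g\sigma_ga_g$ for all $\sigma\in\mathcal E$
		\EndFor
		\State \textbf{Output:} a stored measure $\tilde\nu$ with the smallest value of $\Psi$
	\end{algorithmic}
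	\caption{Star algorithm}
	\label{alg:star}
\end{algorithm}

The absolute values of the coefficients sum to at most $1+2t$, so $\tilde\nu\in\HH_1$ whenever $\Lambda\geq1.1$.
For $k=2$, the candidates are built from the same $N(N-1)/2$ plans as in \cite{vL23}.
Comparing them takes $N$ further two-marginal problems per candidate.

\section{Analysis}\label{sec:analysis}

We first bound the relative error of Algorithm~\ref{alg:star} and then turn to the two lower bounds.

\subsection{Upper Bound}

\begin{theorem}\label{thm:upper}
In every dimension and for every choice of optimal plans and gluing, the output of Algorithm~\ref{alg:star} satisfies
\[
\Psi(\tilde\nu)\leq\Big(2-\frac{k}{210N}\Big)\Psi(\hat\nu).
\]
\end{theorem}
\begin{proof}
Set $\kappa\coloneqq k/N$ and $V\coloneqq\Psi(\hat\nu)$.
From $N\geq(m-1)(k-1)+2$, we get $2N-mk\geq(m-2)(k-2)+2>0$, that is, $m\leq2/\kappa$.

Let $(X_1,\dots,X_N)$ be an optimal plan of all inputs for equal weights, with mean $\bar X$.
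Choose $j$ with $\|X_j-\bar X\|^2\leq V$.
By \eqref{eq:variance},
\[
A\coloneqq\frac1N\sum_{i=1}^N\|X_i-X_j\|^2\leq2V.
\]
Glue this plan to the coupling that the algorithm computes for this $j$, so that $Z_j=X_j$, and set
\[
b_g\coloneqq\frac1N\sum_{i\in S_g}(X_i-X_j),\qquad
e_g\coloneqq\frac1N\sum_{i\in S_g}\big(\|Z_i-Z_j\|^2-\|X_i-X_j\|^2\big).
\]
By \eqref{eq:variance} with $y=Z_j$, the plan of group $g$ has cost $\frac tN\sum_{i\in S_g}\|Z_i-Z_j\|^2-t^2\|a_g\|^2$.
Comparing it with the coupling $(X_j,(X_i)_{i\in S_g})$ gives
\begin{equation}\label{eq:eg}
e_g\leq t\big(\|a_g\|^2-\|b_g\|^2\big).
\end{equation}
Let $P\coloneqq\sum_g\|a_g\|^2$ and $D\coloneqq\sum_g\|a_g-b_g\|^2$.
The Cauchy--Schwarz inequality and \eqref{eq:eg} yield $P\leq\kappa(A+\sum_ge_g)\leq2\kappa V+tP$, and hence $P\leq2\kappa V/(1-t)$.

Suppose that $D\leq\frac25\kappa V$.
Since $\bar X=X_j+\sum_gb_g$, coupling the candidate $Z_j+\sum_ga_g$ with the $X_i$ and using \eqref{eq:variance} gives
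\[
\Psi(\tilde\nu)\leq V+\Big\|\sum_g(a_g-b_g)\Big\|^2\leq V+mD\leq\tfrac95V,
\]
which is stronger than the claim.

Now suppose that $D>\frac25\kappa V$.
For $\sigma\in\mathcal E$, set $u\coloneqq t\sum_g\sigma_ga_g$.
We couple the candidate $Z_j+u$ with $Z_i$ if $i$ lies in a group with $\sigma_g=1$, and with $X_i$ otherwise.
Expanding the squares, we obtain
\[
\Psi(\tilde\nu)\leq A+\sum_g\frac{1+\sigma_g}2e_g-\Big\langle u,\sum_g\big(a_g+b_g+\sigma_g(a_g-b_g)\big)\Big\rangle+\|u\|^2.
\]
The mean of the right-hand side over $\mathcal E$ is $A+\frac12\sum_ge_g-t\sum_g\langle a_g,a_g-b_g\rangle+t^2P$.
Using \eqref{eq:eg} and $2\langle a,a-b\rangle=\|a\|^2-\|b\|^2+\|a-b\|^2$, we conclude that
\[
\Psi(\tilde\nu)\leq2V-\frac t2D+t^2P
\leq2V-\kappa V\Big(\frac t5-\frac{2t^2}{1-t}\Big)
=\Big(2-\frac\kappa{210}\Big)V.\qedhere
\]
\end{proof}

\subsection{Lower Bound in Dimension Three}\label{sec:three}

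Both lower bounds are based on the same bipartite graph.
On one side are the \emph{terminals} $a\in[N]$.
On the other side are the $k$-element subsets of $[N]$, called \emph{blocks}, and the \emph{hub} $H\coloneqq[N]$.
The edges are the pairs $(a,B)$ with $a\in B$, where $B$ is a block or the hub.
We call them block edges and hub edges, respectively.

The idea is as follows.
Input $i$ has a surplus of mass at terminal $i$, and a good barycenter puts most of this surplus at the hub.
However, hub edges are slightly more expensive than block edges.
In a problem with at most $k$ marginals, a block can always take over the role of the hub, so the surplus never gets there.

We now draw the graph in $\RR^3$, in the manner of \cite{ANN18}.
Fix $\theta\in(1,2)$ and $R\coloneqq10k+\Lambda$, and number the blocks and the hub as $B_1,\dots,B_q$.
Represent a terminal $a$ and a set $B_b$ by the horizontal bars
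\[
\{aR\}\times[R,qR]\times\{-R\}\qquad\text{and}\qquad[R,NR]\times\{bR\}\times\{R\},
\]
and an edge $e=(a,B_b)$ by the vertical \emph{post} $\{(aR,bR)\}\times[-R,R]$.
The \emph{gap} $J_e$ is the closed part of this post between the heights $0$ and $1$ for a block edge, and between $0$ and $\sqrt\theta$ for a hub edge.
Let $K$ be the union of all bars and posts with the relative interiors of the gaps removed.
It has one connected component $K_v$ for each vertex $v$, and different components have distance at least $1$.
We put the block gaps back and set
\[
\Gamma\coloneqq K\cup\bigcup_{e\text{ block edge}}J_e.
\]
The \emph{cells} are the block gaps and the singletons of all other points of $\Gamma$.
They partition $\Gamma$ into compact convex sets.
The distance between $K_H$ and $\Gamma\setminus K_H$ is at least $1$.
Moreover,
\begin{equation}\label{eq:geometry}
\text{a subset of $\Gamma$ of diameter less than $R/2$ lies in one component $K_v$ or in one post.}
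\end{equation}
Indeed, if it meets a bar, it lies in the component of that bar, and otherwise we use that the posts are at least $R$ apart.

Write $K$ as a finite union of segments that meet only at their endpoints.
Cut each of them into $n$ equal pieces, and let $P_n$ be the set of endpoints of all pieces.
For each vertex $v$, fix a point $y_v\in K_v$ that belongs to no $P_n$.
Our inputs are
\begin{equation}\label{eq:inputs}
\mu^i\coloneqq\tau_n\Big(\delta(y_i)+\sum_{z\in P_n}\delta(z)\Big),\qquad
\tau_n\coloneqq\frac1{\#P_n+1},\qquad i\in[N].
\end{equation}
As $n\to\infty$, they all converge in $\W$ to one measure $\beta$ with $\supp(\beta)=K$.
We first compare the costs with and without the hub edges.

\begin{lemma}\label{lem:costs}
For the inputs \eqref{eq:inputs}, the following hold.
\begin{enumerate}[(i)]
	\item $\Psi(\hat\nu)\leq\tau_n\big(\theta\frac{N-1}N+O(1/n)\big)$.
	\item Let $(X_1,\dots,X_N)$ be a coupling of the inputs such that, almost surely, the $X_i$ lie in one component of $K$ or in two components joined by a block edge. Then
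	\[
	\sum_{i<j}\|X_i-X_j\|^2\geq\tau_n(N-1)(2N-k).
	\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) For each $i$, follow the simple path that leads from $y_H$ through $K_H$, across $J_{(i,H)}$ and through $K_i$ to $y_i$.
Move $y_H$ and each point of $P_n$ on this path to the next point of $P_n\cup\{y_i\}$, and fix all other points.
This defines a bijection $T^i\colon P_n\cup\{y_H\}\to P_n\cup\{y_i\}$.
Thus, $(T^1(z),\dots,T^N(z))$ with uniformly random $z$ is a coupling of the inputs.
The upper endpoint of $J_{(i,H)}$ is moved only by $T^i$, so its tuple has cost $\theta(N-1)/N^2$.
There are $N$ such points, and each of the other $O(n)$ tuples has cost $O(n^{-2})$.
The claim follows from Theorem~\ref{thm:basic}.

(ii) For terminals $a$ and blocks $B$, set
\[
\psi_i(a)\coloneqq(2N-k)\Big(\one_{i=a}-\frac1N\Big),\qquad
\psi_i(B)\coloneqq(N-1)\Big(\one_{i\in B}-\frac kN\Big),\qquad
\psi_i(H)\coloneqq0,
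\]
and view $\psi_i$ as a function on $K$ that is constant on components.
Since $\sum_i\psi_i=0$, the points of $P_n$ cancel, and
\[
\E\sum_i\psi_i(X_i)=\tau_n\sum_i\psi_i(i)=\tau_n(N-1)(2N-k).
\]
It remains to show that $\sum_i\psi_i(X_i)\leq\sum_{i<j}|X_i-X_j|^2$.
If all $X_i$ lie in one component, the left-hand side is zero.
Otherwise, there are a block edge $(a,B)$ and $A\subseteq[N]$ with $X_i\in K_a$ for $i\in A$ and $X_i\in K_B$ for $i\notin A$.
We compute
\[
\psi_i(a)-\psi_i(B)=\begin{cases}N-1,&i=a,\\k-2,&i\notin B,\\-(N-k+1),&i\in B\setminus\{a\}.\end{cases}
\]
With $h_i\coloneqq2,1,0$ in these three cases, this equals $\sum_j\sgn(h_i-h_j)$.
By antisymmetry,
\[
\sum_i\psi_i(X_i)=\sum_{i\in A}\big(\psi_i(a)-\psi_i(B)\big)
=\sum_{i\in A,\,j\notin A}\sgn(h_i-h_j)
\leq\sum_{i\in A,\,j\notin A}|X_i-X_j|^2.\qedhere
\]
\end{proof}

Next, we formulate the invariant.
Denote by $C^\eta$ the closed $\eta$-neighborhood of a set $C$.
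We call a discrete measure $\nu$ \emph{$\eta$-close} if
\[
\supp(\nu)\subseteq\Gamma^\eta\qquad\text{and}\qquad\W(\nu,\beta)\leq\eta.
\]
Its \emph{hub mass} is $\nu(\Omega)$, where $\Omega\coloneqq(K_H)^{1/2}$.
All inputs \eqref{eq:inputs} have the same hub mass.

Every optimal plan $X$ of $\eta$-close measures $\nu^1,\dots,\nu^r$ satisfies
\begin{equation}\label{eq:neardiag}
\|X_s-X_t\|\leq6\eta\qquad\text{for all }s,t,
\end{equation}
whatever its weights are.
Indeed, the barycenter $\bar\nu$ costs no more than $\beta$, so $\W(\bar\nu,\nu^s)\leq\eta$ for some $s$.
Then $\W(\bar\nu,\nu^t)\leq3\eta$ for all $t$, and Theorem~\ref{thm:basic} applies.

The following lemma is the core of the proof.

\begin{lemma}\label{lem:cells}
For every $\zeta\in(0,1)$, there is $\eta>0$ with the following property.
Let $Z_0,\dots,Z_M$ be a $k$-star over a set of $\eta$-close measures with equal hub masses.
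Then for every atom $z$ of $Z_0$, there is a cell $C$ such that $Z_0,\dots,Z_M\in C^\zeta$ almost surely on $\{Z_0=z\}$.
\end{lemma}
\begin{proof}
It suffices to find $\eta\leq\zeta/3$ for which every tuple in the support of an optimal plan of at most $k$ such measures lies in the $\zeta/3$-neighborhood of one cell.
Then, on $\{Z_0=z\}$, each $Z_s$ is either within $2\zeta/3$ of $z$, or both are within $\zeta/3$ of a block gap.
At most one block gap is that close to $z$.
We take it as $C$ if it exists, and any cell within $\zeta/3$ of $z$ otherwise.

Consider therefore a sequence of optimal plans $\gamma$ with a fixed number $r\in\{2,\dots,k\}$ of marginals, which have equal hub masses and are $\eta$-close with $\eta\to0$.
We omit the sequence index.
The weights $\alpha$ depend on it and may degenerate.
Call $\xi\in\Gamma^r$ a \emph{limit tuple} if it is a limit of points of $\supp(\gamma)$ along a subsequence.
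By compactness, it suffices to show that every limit tuple lies in one cell.

\emph{Step 1: Potentials.}
By linear programming duality, there are functions $\phi_s$ on the supports of the marginals with $\sum_s\phi_s(x_s)\leq c_\alpha(x)$, where equality holds on $\supp(\gamma)$.
For $x\in\supp(\gamma)$ and $A\subseteq[r]$, set
\[
F_A(x)\coloneqq\sum_{s\in A}\Big(\phi_s(x_s)-\frac12\sum_{t=1}^r\alpha_s\alpha_t|x_s-x_t|^2\Big).
\]
Then $F_A$ is linear in the indicator vector $\one_A$, and $F_{[r]}=0$.
For $\emptyset\neq A\neq[r]$, let $f_A\coloneqq F_A/\sum_{s\in A,\,t\notin A}\alpha_s\alpha_t$, and let $\av_A$ denote the average over the pairs $s\in A$, $t\notin A$ with weights proportional to $\alpha_s\alpha_t$.
Given $x,x'\in\supp(\gamma)$, apply the dual constraint to the tuple that agrees with $x$ on $A$ and with $x'$ elsewhere.
Since $F_{[r]\setminus A}=-F_A$, it reads
\begin{equation}\label{eq:hybrid}
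f_A(x)-f_A(x')\leq\av_A\Big(|x_s-x'_t|^2-\tfrac12|x_s-x_t|^2-\tfrac12|x'_s-x'_t|^2\Big).
\end{equation}

By \eqref{eq:neardiag}, $\gamma$ converges weakly to the image of $\beta$ on the diagonal.
Hence, for each $z\in K$, we can choose $x^z\in\supp(\gamma)$ with $x^z\to(z,\dots,z)$.
We abbreviate $f_A(z)\coloneqq f_A(x^z)$.
For fixed $z,z'\in K$, inequality \eqref{eq:hybrid} gives $f_A(z)-f_A(z')\leq|z-z'|^2+o(1)$.
Two points of one component are connected by finite chains in it with arbitrarily small sums of squared step lengths.
Any two vertices are connected by a path in the graph whose squared gap lengths sum to at most $4$.
Summing along such chains, we get
\begin{equation}\label{eq:lipschitz}
f_A(z)-f_A(z')\leq o(1)+\begin{cases}
0,&\text{if $z,z'$ lie in the same component},\\
1,&\text{if their components are joined by a block edge},\\
4,&\text{in any case}.
\end{cases}
\end{equation}
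Now let $x\to\xi$ along a subsequence, with $x\in\supp(\gamma)$.
Adding \eqref{eq:hybrid} for the pairs $(x,x^z)$ and $(x^{z'},x)$, we obtain along this subsequence
\begin{equation}\label{eq:tight}
\av_A\big(|\xi_s-\xi_t|^2-|\xi_s-z|^2-|\xi_t-z'|^2\big)\leq f_A(z)-f_A(z')+o(1).
\end{equation}

\emph{Step 2: A limit tuple $\xi$ is constant or lies in one gap.}
Fix $s$, and let $m_s$ and $V_s$ be the mean and the variance of the points $\xi_t$, $t\neq s$, with weights $\alpha_t/(1-\alpha_s)$.
Some $t\neq s$ satisfies $|\xi_t-m_s|^2\leq V_s$.
If $\xi_t\in K$, let $z'\coloneqq\xi_t$.
Otherwise, $\xi_t$ lies in a gap of length $1$, and by \eqref{eq:variance}, one of its endpoints $z'$ satisfies $|z'-m_s|^2\leq V_s+\frac14$.
Let $z\in K$ be a closest point to $\xi_s$, so that $|\xi_s-z|^2\leq\frac14$.
Only finitely many points $z,z'$ occur along the sequence, so the error terms are uniform.
For $A=\{s\}$, the left-hand side of \eqref{eq:tight} equals $|\xi_s-m_s|^2-|\xi_s-z|^2-|z'-m_s|^2$.
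With \eqref{eq:lipschitz}, this gives
\[
|\xi_s-m_s|^2\leq V_s+D\qquad\text{for all }s,
\]
where $0\leq D=5+o(1)$ in general, and $0\leq D=o(1)$ if $\xi$ lies in one component of $K$.

Let $\bar\xi\coloneqq\sum_s\alpha_s\xi_s$ and $V\coloneqq\sum_s\alpha_s|\xi_s-\bar\xi|^2$.
Since $(1-\alpha_s)V_s\leq V$, we have
\[
|\xi_s-\bar\xi|^2=(1-\alpha_s)^2|\xi_s-m_s|^2\leq(1-\alpha_s)(V+D).
\]
Averaging with the weights $\alpha_s$ and using $\sum_s\alpha_s^2\geq1/k$ gives $V\leq(1-1/k)(V+D)$.
Hence $V+D\leq kD$, and $\xi$ has diameter at most $2\sqrt{kD}$.
In the limit, the diameter is at most $2\sqrt{5k}<R/2$, and it is zero if $\xi$ lies in one component.
By \eqref{eq:geometry}, a nonconstant $\xi$ therefore lies in one post.

Suppose that a point $z\in K$ of this post lies strictly between the lowest and the highest entry of $\xi$.
The part of $K$ in the post has no isolated points, so we may assume that $z$ differs from all entries.
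Apply \eqref{eq:tight} with $z'=z$ and with $A$ the set of indices of the entries above $z$.
The left-hand side is $\av_A(2|\xi_s-z||\xi_t-z|)$, which is bounded away from zero, while the right-hand side is $o(1)$.
Thus, there is no such $z$, and $\xi$ lies in the gap of the post.

Since $\xi\in\Gamma^r$, a limit tuple that does not lie in a cell must be a \emph{crossing}:
there are a terminal $a$ and $\emptyset\neq A\neq[r]$ such that $\xi_s$ is the upper endpoint of $J_{(a,H)}$ for $s\in A$ and the lower endpoint for $s\notin A$.

\emph{Step 3: There are no crossings.}
Call $x\in\supp(\gamma)$ \emph{mixed} if $A(x)\coloneqq\{s:x_s\in\Omega\}$ is neither empty nor $[r]$.
If a crossing exists, then mixed tuples exist along a subsequence.
As the hub masses are equal,
\[
\sum_{x\text{ mixed}}\gamma(\{x\})\,\one_{A(x)}\in\RR\one_{[r]}.
\]
By Carath\'eodory's theorem in the $(r-1)$-dimensional space $\RR^r/\RR\one_{[r]}$, there are mixed tuples $x^1,\dots,x^r$, not necessarily distinct, and numbers $\omega_j>0$ with
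\begin{equation}\label{eq:balance}
\sum_{j=1}^r\omega_j\one_{A(x^j)}\in\RR\one_{[r]}.
\end{equation}
Pass to a further subsequence along which each $A_j\coloneqq A(x^j)$ is constant and each $x^j$ converges.
The limit of $x^j$ has entries both inside and outside of $K_H$.
It is therefore a crossing, with set $A_j$ and some terminal $a_j$.
Since $r\leq k$, there is a block $B$ containing $a_1,\dots,a_r$.
Applying \eqref{eq:tight} with the upper and lower endpoints of $J_{(a_j,H)}$ as $z$ and $z'$, and using \eqref{eq:lipschitz}, we find
\[
f_{A_j}(y_H)-f_{A_j}(y_{a_j})\geq\theta-o(1),\qquad
f_{A_j}(y_B)-f_{A_j}(y_{a_j})\leq1+o(1).
\]
Since $\theta>1$, we eventually have $F_{A_j}(x^{y_H})>F_{A_j}(x^{y_B})$ for all $j$.
But by \eqref{eq:balance}, $\sum_j\omega_jF_{A_j}$ is a multiple of $F_{[r]}=0$, which is a contradiction.
\end{proof}

As a consequence, a round of averaging cannot change the hub mass.

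\begin{proposition}\label{prop:invariant}
For every $\eta'>0$, there is $\eta>0$ such that the following holds for all $h$.
If $\mathcal F$ consists of $\eta$-close measures with hub mass $h$, then every mixture of averages of $\mathcal F$ is $\eta'$-close and has hub mass $h$.
\end{proposition}
\begin{proof}
Both conclusions are preserved by mixtures, so we consider a single average, in the notation of Definition~\ref{def:hull}.
We may assume that $\eta'<1/2$.
Choose $\eta\leq\eta'/(7\Lambda)$ such that Lemma~\ref{lem:cells} holds with $\zeta=\eta'/\Lambda$.
By \eqref{eq:neardiag},
\[
\big\|\E[Y\mid Z_0]-Z_0\big\|\leq\|Y-Z_0\|\leq6\Lambda\eta,
\]
so both laws are within distance $\eta'$ of $\beta$.

Fix an atom $z$ of $Z_0$ and the corresponding cell $C$.
Let $\tilde C\coloneqq C$ if $C$ is a singleton, and let $\tilde C$ be the whole post if $C$ is a block gap.
Then $\tilde C$ is a convex subset of $\Gamma$ that is either contained in $K_H$ or disjoint from it.
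Since $R\geq\Lambda$, it contains all combinations of points of $C$ with the coefficients $w_s$.
Hence, on $\{Z_0=z\}$, the vectors $Z_0$, $Y$ and $\E[Y\mid Z_0]$ all lie in the convex set $\tilde C^{\eta'}\subseteq\Gamma^{\eta'}$.
This set is either contained in $\Omega$ or disjoint from it, so the three laws have the same hub mass.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:lower}
Let $2\leq k<N$, $\Lambda\geq1$, $L\in\mathbb N$ and $\varepsilon>0$.
There are a finite set $P\subset\RR^3$ and distinct points $y_1,\dots,y_N\notin P$ such that, for the uniform measures $\mu^i$ on $P\cup\{y_i\}$,
\[
\frac{\Psi(\nu)}{\Psi(\hat\nu)}\geq2-\frac kN-\varepsilon\qquad\text{for all }\nu\in\HH_L.
\]
\end{theorem}
\begin{proof}
Let $\eta_L$ be given by Lemma~\ref{lem:cells} for $\zeta=1/2$.
For $l=L,\dots,1$, let $\eta_{l-1}$ be given by Proposition~\ref{prop:invariant} for $\eta'=\eta_l$.
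These numbers do not depend on $n$, so the inputs \eqref{eq:inputs} are $\eta_0$-close for all large $n$.
By induction, all measures in $\HH_L$ are then $\eta_L$-close and have the same hub mass.

Let $\nu\in\HH_L$, and glue optimal plans from $\nu$ to the $\mu^i$ to a family $Z_0,X_1,\dots,X_N$ with $Z_0\sim\nu$.
This is a $k$-star over $\HH_L$.
By Lemma~\ref{lem:cells}, the points $X_i\in K$ almost surely lie within distance $1/2$ of one cell, and hence in one component or in two components joined by a block edge.
By \eqref{eq:variance} and Lemma~\ref{lem:costs}(ii),
\[
\Psi(\nu)=\frac1N\sum_{i=1}^N\|X_i-Z_0\|^2\geq\frac1{N^2}\sum_{i<j}\|X_i-X_j\|^2\geq\tau_n\frac{N-1}N\Big(2-\frac kN\Big).
\]
Together with Lemma~\ref{lem:costs}(i), this gives $\Psi(\nu)/\Psi(\hat\nu)\geq(2-k/N)/(\theta+O(1/n))$.
It remains to choose first $\theta$ close to $1$ and then $n$ large.
\end{proof}

Neither the measures in $\HH_L$ nor the barycenters leave the affine span of the input supports.
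The example can thus be placed in any $\RR^d$ with $d\geq3$, and Theorems~\ref{thm:upper} and~\ref{thm:lower} combine as follows.

\begin{corollary}
Let $2\leq k<N$, $d\geq3$, $L\geq1$ and $\Lambda\geq1.1$.
With the supremum taken over all discrete inputs on $\RR^d$ that are not all equal,
\[
2-\frac kN\leq\sup_{\mu^1,\dots,\mu^N}\ \inf_{\nu\in\HH_L}\frac{\Psi(\nu)}{\Psi(\hat\nu)}\leq2-\frac k{210N}.
\]
\end{corollary}

\subsection{Lower Bound for Arbitrarily Many Rounds}\label{sec:forever}

Theorem~\ref{thm:lower} says nothing about algorithms whose number of rounds grows with the size of the input.
We now realize the same graph in another way, for which the invariant is exact.

Let $E$ be its edge set and $d\coloneqq\#E=k\binom Nk+N$.
Let $G$ be the group of all sign vectors $g\in\{\pm1\}^E$ whose product over the edges at each vertex is $1$.
It acts on $\RR^E=\RR^d$ by coordinatewise multiplication.
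Fix $\eta>0$ and a random vector $U$ with $U_e\in[1,1+\eta]$ for block edges and $U_e\in[1+2\eta,1+3\eta]$ for hub edges.
Let $g^i$ be the sign vector whose only negative entry is at $(i,H)$.
With $g$ uniform on $G$ and independent of $U$, the inputs are
\begin{equation}\label{eq:inputs2}
\mu^i\coloneqq\text{law of }g\,g^iU,\qquad i\in[N].
\end{equation}
They are uniform point clouds if $U$ is constant, and they have smooth densities if $U$ does.
In the coupling given by \eqref{eq:inputs2}, any two of the vectors differ in just two coordinates, so
\begin{equation}\label{eq:opt2}
\Psi(\hat\nu)\leq4(1+3\eta)^2\,\frac{N-1}N.
\end{equation}

Let $Q$ be the set of all $x\in\RR^E$ with $|x_e|\leq1+\eta$ for block edges, $|x_e|\in[1+2\eta,1+3\eta]$ for hub edges, and $\prod_ax_{(a,H)}<0$.
It is a disjoint union of boxes, which are distinguished by the signs of the hub coordinates.
Let $\mathcal K$ be the set of $G$-invariant measures on $Q$.
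It contains the inputs.

\begin{lemma}\label{lem:boxes}
If $X=(X_1,\dots,X_r)$ is an optimal plan of $r\leq k$ measures in $\mathcal K$, then $X_1,\dots,X_r$ almost surely lie in one box.
\end{lemma}
\begin{proof}
Let $x\in Q^r$ be a tuple that does not lie in one box.
For each terminal $a$, define $v_a\in\mathbb F_2^r$ by $v_{a,s}=1$ if and only if $x_s$ and $x_1$ have different signs at $(a,H)$.
These vectors are not all zero, they sum to zero by the definition of $Q$, and their first entries vanish.
Choose a minimal nonempty set $I$ of terminals with $v_a\neq0$ for $a\in I$ and $\sum_{a\in I}v_a=0$.
The vectors lie in a space of dimension $r-1$, so $\#I\leq r\leq k$, and there is a block $B\supseteq I$.

Let $g_s(x)$ change the signs at $(a,H)$ and $(a,B)$ for all $a\in I$ with $v_{a,s}=1$.
This is an even number of changes at each vertex, so $g_s(x)\in G$.
Replace every $x_s$ by $g_s(x)x_s$ and consider the effect on $|x_s-x_t|^2$.
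Only the terminals $a\in I$ with $v_{a,s}\neq v_{a,t}$ matter.
For each of them, the term of the coordinate $(a,H)$ decreases by at least $4(1+2\eta)^2$, and that of $(a,B)$ increases by at most $4(1+\eta)^2$.
Such a terminal exists for at least one pair $s,t$, so $c_\alpha$ strictly decreases for every $\alpha\in\Delta_r$.

For tuples in one box, let all $g_s(x)$ be the identity.
With $g$ uniform on $G$ and independent of $X$, set $X'_s\coloneqq g\,g_s(X)X_s$.
Given $X$, the element $g\,g_s(X)$ is uniform on $G$, so by invariance, $X'_s$ has the same law as $X_s$.
The common factor $g$ does not affect the cost.
Hence $X'$ is a strictly cheaper coupling unless $X$ almost surely lies in one box.
\end{proof}

\begin{lemma}\label{lem:parity}
Every $\nu\in\mathcal K$ satisfies $\Psi(\nu)\geq4\frac{N-1}N\big(2-\frac kN\big)$.
\end{lemma}
\begin{proof}
Glue optimal plans from $\nu$ to the inputs.
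By Lemma~\ref{lem:boxes} and \eqref{eq:variance}, it suffices to prove $\sum_{i<j}|x_i-x_j|^2\geq4(N-1)(2N-k)$ for points $x_i\in\supp(\mu^i)$ that lie in one box.
We say that an edge \emph{separates} $i$ and $j$ if $x_i$ and $x_j$ have different signs there.
This contributes at least $4$ to $|x_i-x_j|^2$.
If $n_e$ denotes the number of unordered pairs separated by $e$, we thus have to show that
\begin{equation}\label{eq:count}
\sum_{e\text{ block edge}}n_e\geq\Big(2-\frac kN\Big)N(N-1).
\end{equation}

For a block edge $e=(a,B)$, let $p'_e$ and $q'_e$ count the indices inside and outside of $B$, respectively, that $e$ separates from $a$.
Set $p_e\coloneqq k-1-p'_e$ and $q_e\coloneqq N-k-q'_e$.
Omitting the subscript and expanding, we get
\begin{equation}\label{eq:identity}
\begin{split}
n_e&=(p'+q')(p+q+1)\\
&=\Big(2-\frac kN\Big)(p'+q')+\frac{N-1}N(pq'+p'q-q')+pp'+qq'+\frac2Npq'.
\end{split}
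\end{equation}
The last three terms are nonnegative.
We bound the sums of the first two.

The product of the signs of $x_i$ at a terminal $a$ is negative exactly for $i=a$, and no hub edge separates any pair.
Hence every $j\neq a$ is separated from $a$ by some block edge at $a$.
This gives $\sum_e(p'_e+q'_e)\geq N(N-1)$.

The product of the signs of $x_i$ at a block $B$ is positive for all $i$.
Hence, if $b\in B$ and $j\notin B$ are separated by $(b,B)$, they are also separated by some $(a,B)$ with $a\neq b$.
The number of such pairs $(b,j)$ is the sum of $q'_e$ over the edges at $B$.
On the other hand, $e=(a,B)$ separates exactly $p_eq'_e+p'_eq_e$ pairs with $b\in B\setminus\{a\}$ and $j\notin B$.
So the second term in \eqref{eq:identity} has a nonnegative sum over the edges at each block, and \eqref{eq:count} follows.
\end{proof}

To keep the averages in $\mathcal K$, we need them to be $G$-invariant.
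We call a $k$-star \emph{symmetric} if its joint law is invariant under every orthogonal map that preserves each input measure, applied to all $Z_s$ simultaneously.
In the discrete case, this holds in all rounds if the solver returns the optimal plan of maximal entropy, which is unique, and the groups are conditionally independent given $Z_0$.

\begin{theorem}\label{thm:forever}
Let $2\leq k<N$, $d=k\binom Nk+N$ and $\varepsilon>0$.
In each of the following settings, there are inputs on $\RR^d$ such that $\Psi(\nu)/\Psi(\hat\nu)\geq2-k/N-\varepsilon$ for all $\nu$ of the stated kind.
\begin{enumerate}[(i)]
	\item The inputs are uniform point clouds, and $\nu$ is obtained in any finite number of rounds with $\Lambda=1$ and symmetric $k$-stars.
	\item The inputs have smooth compactly supported densities, and $\nu$ is obtained from them by any finite sequence of mixtures, barycenters of at most $k$ measures, and fixed-point steps $\rho\mapsto(\sum_sw_sT^s)_\#\rho$.
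	Here, $w$ is a probability vector, and the $T^s$ are the optimal transport maps from $\rho$ to finitely many inputs or previously obtained measures.
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{eq:opt2} and Lemma~\ref{lem:parity}, the bound holds on $\mathcal K$ if $\eta$ is small.
The set $\mathcal K$ is closed under mixtures.
By Lemma~\ref{lem:boxes}, all vectors of a $k$-star over $\mathcal K$ lie in the box of $Z_0$.
As boxes are convex, every average of $\mathcal K$ with $\Lambda=1$ is supported in $Q$.
It remains to check $G$-invariance.

(i) Take $U$ constant.
The elements of $G$ are orthogonal maps that preserve each input, so the averages obtained from a symmetric $k$-star are $G$-invariant.

(ii) Take $U$ with a smooth density, and consider the measures in $\mathcal K$ with bounded densities.
Their barycenters are unique and have bounded densities \cite[Prop.~3.5, Thm.~5.1]{AC11}.
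The optimal transport maps between them are unique, and a fixed-point step again yields a bounded density \cite[Thms.~2.1 and~3.1, Rem.~3.2]{ABCM16}.
Both operations produce averages with $\Lambda=1$, and by uniqueness, the results are $G$-invariant.
The claim follows by induction.
\end{proof}

\begin{remark}
Since $\Psi$ is convex under mixtures and $G$-invariant, averaging a measure over $G$ does not increase its cost.
Lemma~\ref{lem:parity} therefore holds for every measure supported in $Q$.
In particular, Theorem~\ref{thm:forever} extends to limits of the constructed measures, and it remains true if the masses are finally optimized over all points found along the way.
The smallest case, $N=3$ and $k=2$, consists of three clouds of eight points in $\RR^9$ and gives the bound $4/3-\varepsilon$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

For equal weights and $d\geq3$, we have shown that any fixed number of rounds of averaging optimal plans with at most $k$ marginals has a best possible relative error of $2-\Theta(k/N)$, if a little extrapolation is allowed.
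In particular, as $N$ grows, the pairwise algorithm of \cite{vL23} is asymptotically optimal in this class for every fixed $k$.
A better constant requires leaving the class, for example by using support points that no optimal plan proposes, as in \cite{WX25}.

Several questions remain open.
We have not optimized the constant $210$ and do not know whether $2-k/N$ can be attained.
Our construction does not cover the plane or the case $p=1$, where transport along densely sampled curves is no longer cheap.
Finally, Theorem~\ref{thm:lower} allows arbitrary tie-breaking but fixes the number of rounds, while Theorem~\ref{thm:forever}(i) allows any number of rounds but restricts tie-breaking.
We do not know whether a single discrete instance can dispense with both restrictions.

\begin{thebibliography}{99}

\bibitem{AC11}
M.~Agueh and G.~Carlier.
Barycenters in the Wasserstein space.
\emph{SIAM J. Math. Anal.}, 43(2):904--924, 2011.

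\bibitem{AB21}
J.~M. Altschuler and E.~Boix-Adser\`a.
Wasserstein barycenters can be computed in polynomial time in fixed dimension.
\emph{J. Mach. Learn. Res.}, 22, 2021.

\bibitem{AB22}
J.~M. Altschuler and E.~Boix-Adser\`a.
Wasserstein barycenters are NP-hard to compute.
\emph{SIAM J. Math. Data Sci.}, 4(1), 2022.

\bibitem{ABCM16}
P.~C. \'Alvarez-Esteban, E.~del Barrio, J.~A. Cuesta-Albertos, and C.~Matr\'an.
A fixed-point approach to barycenters in Wasserstein space.
\emph{J. Math. Anal. Appl.}, 441(2):744--762, 2016.

\bibitem{ANN18}
A.~Andoni, A.~Naor, and O.~Neiman.
Snowflake universality of Wasserstein spaces.
\emph{Ann. Sci. \'Ec. Norm. Sup\'er.}, 51(3), 2018.

\bibitem{BFRT22}
J.~Backhoff-Veraguas, J.~Fontbona, G.~Rios, and F.~Tobar.
Stochastic gradient descent for barycenters in Wasserstein space.
arXiv:2201.04232, 2022.

\bibitem{BLP97}
V.~Bafna, E.~L. Lawler, and P.~A. Pevzner.
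Approximation algorithms for multiple sequence alignment.
\emph{Theoret. Comput. Sci.}, 182:233--244, 1997.

\bibitem{BCS94}
H.-J. Bandelt, Y.~Crama, and F.~C.~R. Spieksma.
Approximation algorithms for multi-dimensional assignment problems with decomposable costs.
\emph{Discrete Appl. Math.}, 49:25--50, 1994.

\bibitem{B22}
S.~Borgwardt.
An LP-based, strongly-polynomial 2-approximation algorithm for sparse Wasserstein barycenters.
\emph{Oper. Res. Int. J.}, 22, 2022.

\bibitem{CD14}
M.~Cuturi and A.~Doucet.
Fast computation of Wasserstein barycenters.
In \emph{Proceedings of the 31st International Conference on Machine Learning}, 2014.

\bibitem{G93}
D.~Gusfield.
Efficient methods for multiple sequence alignment with guaranteed error bounds.
\emph{Bull. Math. Biol.}, 55(1):141--154, 1993.

\bibitem{KN06}
S.~Khot and A.~Naor.
Nonembeddability theorems via Fourier analysis.
\emph{Math. Ann.}, 334(4):821--852, 2006.

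\bibitem{vL22}
J.~von Lindheim.
Approximative algorithms for multi-marginal optimal transport and free-support Wasserstein barycenters.
arXiv:2202.00954, 2022.

\bibitem{vL23}
J.~von Lindheim.
Simple approximative algorithms for free-support Wasserstein barycenters.
\emph{Comput. Optim. Appl.}, 85, 2023. arXiv:2203.05267.

\bibitem{WX25}
J.~Wang and W.~Xie.
Closing the gap: Efficient algorithms for discrete Wasserstein barycenters.
arXiv:2511.04607, 2025.

\end{thebibliography}

\end{document}
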